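# On the Limits of Angle-based Classification with Reject and Refine Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Angle-based classifiers handle $k$ classes with $k-1$ functions. Zhang, Wang and Qiao gave them reject and refine options by bending a margin loss, and showed that the resulting reject region approximates the Bayes reject region. We ask whether a better loss can close the gap. We allow every label-symmetric finite sum of convex functions of linear margins, and every decision rule. For each $k\ge3$, the answer changes when the rejection cost $d$ passes $1/2$. For $d\le1/2$, a new loss with $k+1$ hinges recovers the Bayes region exactly, and the excess classification risk is at most twice the excess surrogate risk. For $d>1/2$, no sum of hinges in the class is Fisher consistent, and no loss in the class has a comparison inequality better than a square root. This lower bound assumes neither smoothness nor strong convexity, and it disappears when $k$ functions are used. When refinement carries a price per extra label, we find the best exponent for all large $k$ at every pair of costs outside one line.

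## 1 Introduction

When errors are expensive, a classifier should be able to decline a prediction, or to return a short list of labels. These are the reject and refine options. Their Bayes rules are simple functions of the class conditional probabilities (Chow, 1970; Ha, 1997). Margin-based methods try to reach these rules directly, by minimizing a convex surrogate loss.

For two classes this works very well. The bent hinge loss of Bartlett and Wegkamp (2008) has exactly the Bayes reject region, and its excess risk controls the excess classification risk linearly. Zhang, Wang and Qiao (2017), hereafter ZWQ, carried the idea to the angle-based framework of Zhang and Liu (2014). Their hinge method uses only $k-1$ functions, and its dual is a quadratic program with box constraints. Its reject region, however, only approximates the Bayes region. Their Proposition 3 shows that tuning the bend cannot remove the difference. It leaves open whether more bends, other margins or another decision rule could.

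Exact methods exist outside this design. For rejection cost $d\le1/2$, Ramaswamy, Tewari and Agarwal (2015) gave consistent piecewise linear losses that use either $k$ functions or a maximum over several margins. They suspected that $d>1/2$ is intrinsically harder. Further reject methods are studied by Ni et al. (2019) and Charoenphakdee et al. (2021). If the form of the loss is unrestricted, no cost is an obstacle. Every finite decision problem has a consistent polyhedral surrogate (Finocchiaro, Frongillo and Waggoner, 2019), which then has a linear comparison inequality (Frongillo and Waggoner, 2021).

The closest lower bounds are the square-root bounds of Frongillo and Waggoner (2021) and Mao, Mohri and Zhong (2024). They assume smoothness and curvature, so they do not apply to hinges or bends. Smoothness alone is compatible with a linear bound (Cao et al., 2025; Mohri and Zhong, 2026). Bao and Takatsu (2024) allow some nonsmoothness, but their bound concerns probability estimation with proper losses.

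Our main contribution is a square-root lower bound with a different cause: the loss is a sum of functions of one margin each, and only $k-1$ functions are fitted. We also give matching constructions. Table 1 summarizes the results for the reject option.

| Label-symmetric convex loss | $d\le 1/2$ | $d>1/2$ |
|---|---|---|
| Sum over the $k$ angle margins, as in ZWQ | $1/2$ | $1/2$ |
| Sum over arbitrary linear margins, $k-1$ functions | $1$ | $1/2$ |
| Sum over arbitrary linear margins, $k$ functions | $1$ | $1$ |

*Table 1: The best exponent in a comparison inequality, for any $k\ge3$ and $0<d<(k-1)/k$. Where the entry is $1/2$, no sum of hinges in the class is Fisher consistent.*

Section 2 sets up the problem. Section 3 gives the new losses, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Reject and Refine Options

Let $k\ge3$, and let $P=(P_1,\dots,P_k)^T$ be the vector of class conditional probabilities. An action $b$ is either the rejection ® or a nonempty set $S$ of labels. Its loss vector $\Lambda_b\in\mathbb R^k$ is given by
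$$\Lambda_{\text{®}}(y)=d,\qquad \Lambda_S(y)=1\{y\notin S\}+\kappa(|S|-1).$$
Here $\kappa>0$ is the price of each extra label. The value $\kappa=\infty$ permits only singletons and gives the $0$-$d$-$1$ loss. ZWQ do not price refinement, but without a price the full set would always be optimal. We write $\theta=1-d$ and assume throughout that
$$0<d<(k-1)/k,\qquad d<(k-1)\kappa. \tag{1}$$
This says that ® is the only Bayes action at the uniform $P$.

Put $H(P)=\min_bP^T\Lambda_b$ and $\Delta(b,P)=P^T\Lambda_b-H(P)$. For the $0$-$d$-$1$ loss, the Bayes reject region is $\{P:\max_jP_j\le\theta\}$.

### 2.2 Additive Angle-based Losses

Let $\mathcal Y_1,\dots,\mathcal Y_k\in\mathbb R^{k-1}$ be unit vectors with pairwise inner products $-1/(k-1)$. The angle margins $u_j=\langle\mathcal Y_j,f\rangle$ identify $f\in\mathbb R^{k-1}$ with a vector $u\in\mathbb R^k$ of sum zero. A label permutation $\pi$ acts by the orthogonal map $O_\pi$ with $O_\pi\mathcal Y_j=\mathcal Y_{\pi(j)}$.

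All surrogate losses $L(f,y)$ below are nonnegative. We call $L$ *symmetric* if $L(O_\pi f,\pi(y))=L(f,y)$. We call it *additive* if
$$L(f,y)=\sum_{t=1}^N\ell_{t,y}(\langle w_t,f\rangle) \tag{2}$$
for some vectors $w_t$ and convex functions $\ell_{t,y}:\mathbb R\to\mathbb R$. There is no bound on $N$. If each $\ell_{t,y}$ is piecewise linear with finitely many pieces, $L$ is a *sum of hinges*. A special case of (2) is the *coordinatewise* loss
$$L(f,y)=\ell_0(u_y)+\sum_{j\ne y}\ell(u_j),\qquad \ell_0,\ell\text{ convex}. \tag{3}$$

The convex bent losses of ZWQ have the form (3). So do the convex losses of Lee, Lin and Wahba (2004), Liu and Yuan (2011) and Zhang and Liu (2014). The loss of Weston and Watkins (1999) is symmetric and additive.

### 2.3 Comparison Inequalities

Write $L_P(f)=\sum_yP_yL(f,y)$ and $\Delta_L(f,P)=L_P(f)-\inf L_P$. A decision rule $\psi$ maps $f$ to an action. The loss is *Fisher consistent* if some $\psi$ sends every minimizer of every $L_P$ to a Bayes action at $P$.

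For a classification function $\boldsymbol f$, the two excess risks are
$$e(\psi\circ\boldsymbol f)=\mathbb E\,\Delta\{\psi(\boldsymbol f(X)),P(X)\},\qquad e_L(\boldsymbol f)=\mathbb E\,\Delta_L\{\boldsymbol f(X),P(X)\}.$$
We say that $L$ *attains the exponent* $\gamma\in(0,1]$ if there are $\psi$ and $C$ such that $e(\psi\circ\boldsymbol f)\le C\,e_L(\boldsymbol f)^\gamma$ for all distributions and all $\boldsymbol f$. Such an inequality turns a convergence rate for $e_L$ into a classification guarantee.

## 3 Methodology

### 3.1 An Exact Reject Option

For $d\le1/2$, we propose the loss
$$L(f,y)=d[1-u_y]_++(1-2d)[-u_y]_++(1-d)\sum_{j\ne y}\Big[\frac{(k-1)u_j+u_y}{k}\Big]_+ . \tag{4}$$
The first two terms are $d$ times the binary loss of Bartlett and Wegkamp (2008), applied to the margin of the true class. The last term penalizes a wrong class whose margin exceeds the average over the wrong classes. Let $\psi(f)=\{i\}$ if $L(f,i)<d/2$, and let $\psi$ reject if there is no such $i$. At most one label can qualify.

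**Theorem 1.** *Let $d\le1/2$ and $d\le\kappa\le\infty$. For the loss (4), $f=0$ minimizes $L_P$ if and only if $\max_jP_j\le1-d$. Moreover, for every distribution and every $\boldsymbol f$,*
$$e(\psi\circ\boldsymbol f)\le2\,e_L(\boldsymbol f).$$

Thus the gap in Proposition 3 of ZWQ can be closed for $d\le1/2$. Under the $L_2$ penalty the dual problem still has box constraints. It has $k+1$ variables per observation, compared with $2(k-1)$ for the bent hinge loss. The bend and the decision threshold need no tuning.

### 3.2 An Exact Refine Option

Next suppose that $d/2<\kappa<\min(d,1-d)$. Pairs of labels can then be optimal, but triples cannot. Let $\xi$ be uniform on the vectors in $\{0,\pm1\}^k$ having $\lfloor k/2\rfloor$ entries of each sign. Consider
$$L(f,y)=d-u_y+c_0\sum_{i<j}|u_i-u_j|+c_1\mathbb E|\xi^Tu|+\sum_{i\ne j}[u_i-u_j-1]_+ . \tag{5}$$

**Theorem 2.** *Let $d/2<\kappa<\min(d,1-d)$. For all sufficiently large $k$, there are $c_0,c_1>0$ for which (5) is a nonnegative symmetric sum of hinges that attains the exponent $1$.*

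The loss (5) has exponentially many terms. Its purpose is to show that the range of costs in our lower bound is sharp.

### 3.3 Benchmarks

Let $\mathcal V$ be the finite set of all vertices of the polytopes $\{P:\Delta(b,P)=0\}$.

**Proposition 1.** *The following hold for all costs satisfying (1).*

1. *The coordinatewise loss $\sum_j(1/k+u_j-1\{j=y\})^2$ attains the exponent $1/2$.*
2. *The sum of hinges $x_y+\sum_{Q\in\mathcal V}[H(Q)-Q^Tx]_+$, with $x\in\mathbb R^k$, attains the exponent $1$.*
3. *So does the loss $x_y+\max_{Q\in\mathcal V}\{H(Q)-Q^Tx\}$.*

We claim no novelty for these benchmarks. The first is the plug-in method. The third is the construction of Duchi, Khosravi and Ruan (2018) and Fathony et al. (2018), and the second is a penalty version of it. All three treat the labels symmetrically. The third is unchanged by adding a constant to all $x_j$, so it is an angle-based loss. Hence a lower bound must use both the dimension $k-1$ and the form (2).

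## 4 Statistical Learning Theory

### 4.1 A Square-root Lower Bound

We call $L$ *square-root limited* if there are a point $f_0$, a positive probability vector $P$, a vector $z$ of sum zero and a constant $C\ge0$ such that, for all small $\epsilon>0$,
$$\Delta_L(f_0,P\pm\epsilon z)\le C\epsilon^2,\qquad \max_{\pm}\Delta(b,P\pm\epsilon z)\ge\epsilon\ \text{ for every action }b. \tag{6}$$
To see what this means, take $\boldsymbol f\equiv f_0$ and any decision rule. One of the two label distributions in (6) gives $e\ge\epsilon$ and $e_L\le C\epsilon^2$. No exponent above $1/2$ is therefore attained. If $C=0$, the loss is not Fisher consistent.

**Theorem 3.** *Suppose that either*

*(a) $d>1/2$ and $1-d\le\kappa\le\infty$, or*

*(b) $\kappa<d/2$ and $\kappa<1-d$.*

*Then every symmetric additive loss on $\mathbb R^{k-1}$ is square-root limited. For a sum of hinges one can take $C=0$, so no such loss is Fisher consistent.*

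Case (a) contains the $0$-$d$-$1$ loss with $d>1/2$, including the cost $d=0.6$ in Example 1 of ZWQ. Case (b) shows that an inexpensive refine option creates the same obstacle at every rejection cost.

We outline the reason in case (a). To beat the square root, the loss must be nearly affine in some direction $v_j$ at the boundary $P_j=\theta$. Its vector of slopes in that direction must be $\theta\mathbf 1-e_j$, where $e_j$ is the $j$th unit vector. We show that each term of (2) that varies along $v_j$ keeps a fixed slope as $P$ moves along suitable paths in that boundary.

When $d>1/2$, any two of these boundaries meet inside the simplex. The slopes therefore agree in pairs, and additivity lets us combine them into one $k\times(k-1)$ matrix. Its range would contain all $k$ vectors $\theta\mathbf 1-e_j$, which are linearly independent.

For coordinatewise losses, no restriction on the costs is needed.

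**Theorem 4.** *For all costs satisfying (1), every loss of the form (3) is square-root limited. If $\ell_0$ and $\ell$ are piecewise linear with finitely many pieces, one can take $C=0$.*

No finite number of further bends can thus make the hinge method of ZWQ exact, whatever the decision rule. Margins that mix classes, as in (4), are necessary. Combining the results so far gives the best exponents.

**Corollary 1.** *Let $\gamma^*$ be the best exponent attained by a symmetric additive loss on $\mathbb R^{k-1}$.*

1. *For the $0$-$d$-$1$ loss and every $k\ge3$, $\gamma^*=1$ if $d\le1/2$, and $\gamma^*=1/2$ if $d>1/2$.*
2. *Fix $d$ and $\kappa\ne d/2$, and let $k$ be sufficiently large. Then $\gamma^*=1/2$ if $\kappa<d/2$, or if $d>1/2$ and $\kappa\ge1-d$. In all other cases $\gamma^*=1$.*

The dependence on the price is not monotone. For $1/2<d<2/3$ and large $k$, the exponent is $1/2$ when refinement is cheap or expensive, and $1$ in between.

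### 4.2 Losses without Symmetry

In two situations, symmetry can be dropped. Call $L$ *coercive* if $\sum_yL(f,y)\to\infty$ as $\|f\|\to\infty$.

**Theorem 5.** *Let $L$ be a coercive additive loss on $\mathbb R^m$ with $m\le k-1$. The conclusion of Theorem 3 holds in each of the following cases.*

*(i) $d>(k-2)/(k-1)$ and $\kappa\ge1-d$.*

*(ii) Condition (a) or (b) holds. In addition, for every $f$ and every positive $P$, any subgradients $\zeta_y\in\partial L(f,y)$ with $\sum_yP_y\zeta_y=0$ span $\mathbb R^m$.*

For three classes, case (i) covers every $d>1/2$.

## 5 Conclusion

Fitting $k-1$ functions instead of $k$ has a cost once reject and refine options are present. For the reject option, a symmetric angle-based sum of hinges can be exact precisely when $d\le1/2$. Above that cost, a linear comparison inequality for a symmetric loss requires another function or a nonadditive loss.

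Our lower bounds concern Fisher consistency and distribution-free comparison inequalities. They are not minimax bounds for estimators, and the constant in (6) depends on the loss. We have not settled the line $\kappa=d/2$ with $d<2/3$, or small $k$ in the range of Theorem 2. We make no claim about asymmetric losses beyond Theorem 5.

## Appendix

### A.1 Proofs for Section 3

**Proof of Theorem 1.** Substitution gives $L(0,y)=d$ and $L(\mathcal Y_i,y)=1\{y\ne i\}$. Sets of two or more labels cost at least $\kappa\ge d$. Hence $H(P)=\min(d,1-\max_jP_j)$ and $\inf L_P\le H(P)$.

Let $\alpha\in[d,\theta]$ and $j\ne y$. The first two terms of (4) sum to at least $d-\alpha u_y$. The third is at least $\alpha\{(k-1)u_j+u_y\}/k$. Thus
$$L(f,y)\ge d+\alpha\,\frac{k-1}{k}\,(u_j-u_y).$$
Use this with $\alpha=d$ for the label $i$, and with $\alpha=\theta$ for the label $j$. We get $\theta L(f,i)+dL(f,j)\ge d$ for $i\neq j$.

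Put $\lambda_i=L(f,i)/d$. Then $L(f,j)\ge1-\theta\lambda_i$ for $j\ne i$, so at most one $\lambda_i$ is below $1/2$. For every $i$, it also follows that
$$L_P(f)\ge(1-\lambda_i)(1-P_i)+\lambda_id=1-P_i+\lambda_i(P_i-\theta). \tag{7}$$
If some $\lambda_i\le1$, then (7) gives $L_P(f)\ge H(P)$. Otherwise $L_P(f)>d\ge H(P)$. So $\inf L_P=H(P)$, which proves the first claim.

If $\psi(f)=\{i\}$, then $\lambda_i<1/2$, and (7) gives $\Delta_L(f,P)\ge\Delta(\{i\},P)/2$. If $\psi$ rejects and rejection is not optimal, then some $P_i>\theta$, $H(P)=1-P_i$ and $\lambda_i\ge1/2$. Now (7) gives $\Delta_L(f,P)\ge(P_i-\theta)/2=\Delta(\text{®},P)/2$. Take expectations. ∎

The next lemma is essentially known (Finocchiaro et al., 2019; Frongillo and Waggoner, 2021). Its decision rule is of the kind used by Cao et al. (2025).

**Lemma 1.** *If $L$ is continuous and $\inf L_P=H(P)$ for all $P$, then $L$ attains the exponent $1$.*

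**Proof.** Fix $f$. Since $L_P(f)\ge H(P)$ for all $P$, the minimax theorem gives a distribution $\mu$ on actions with $\sum_b\mu_b\Lambda_b(y)\le L(f,y)$ for all $y$. By Carathéodory's theorem, we can arrange that $\mu_b\ge1/(k+1)$ for some $b$. Let $\psi(f)$ be the first action for which this is possible. Each action qualifies on a closed set, so $\psi$ is measurable. Then
$$\Delta_L(f,P)\ge\sum_b\mu_b\Delta(b,P)\ge\Delta\{\psi(f),P\}/(k+1).\qquad∎$$

**Proof of Theorem 2.** Put
$$p_1=\Pr(\xi_1\ne0),\qquad p_2=\Pr(\xi_1\xi_2=-1),\qquad p_3=\Pr(\xi_1=0,\ \xi_2\xi_3=-1).$$
These tend to $1$, $1/2$ and $0$ as $k\to\infty$. Define $c_0,c_1$ by
$$(k-1)c_0+p_1c_1=\theta-1/k,\qquad 2c_0+2p_2c_1=\theta-\kappa.$$
Then $c_1\to\theta-\kappa$ and $kc_0\to\kappa$, so both are positive for large $k$. Write $F(u)=c_0\sum_{i<j}|u_i-u_j|+c_1\mathbb E|\xi^Tu|$.

Let $u^S_j=1\{j\in S\}-|S|/k$. Since $\mathbb E|\xi_1+\xi_2|=2p_1-2p_2$, we have $F(u^S)=\theta+\kappa(|S|-1)-|S|/k$ for $|S|=1,2$. Hence the loss vector is $\Lambda_S$ at $u^S$ for these sets, and it is $\Lambda_{\text{®}}$ at $0$. Larger sets cost at least $2\kappa>d$. Therefore $\inf L_P\le H(P)$.

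For the reverse inequality, let $Z$ consist of the $q\in\mathbb R^k$ of sum one such that $q^Tu\le F(u)$ for all $u$ of sum zero. This set is convex and permutation invariant. Let $s$ be the first nonzero entry among $\xi_1,\xi_2$. Then $Z$ contains the vector with entries
$$q_j=1/k+c_0(k+1-2j)+c_1\mathbb E(s\xi_j).$$
Here $q_1=\theta$, $q_2=\kappa$ and $q_3=\kappa-2c_0-2p_3c_1$. For large $k$ we have $q_3\ge d-\kappa$.

Average $q$ over the permutations of $\{4,\dots,k\}$, and separately over those of $\{3,\dots,k\}$. The third entries of the two averages are $q_3$ and $(d-\kappa)/(k-2)$. A convex combination of the averages is therefore $(\theta,\kappa,d-\kappa,0,\dots,0)$.

A vector majorized by another lies in the convex hull of that vector's permutations (Rado, 1952). So $Z$ contains every probability vector $\tilde P$ with $\sum_j[\tilde P_j-\kappa]_+\le\theta-\kappa$. Indeed, its largest entry is at most $\theta$, and its two largest entries sum to at most $\theta+\kappa$.

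Given $P$, put $r=\big[\sum_j[P_j-\kappa]_+-(\theta-\kappa)\big]_+$. The identity
$$P^T\Lambda_S=1-\kappa-\sum_{j\in S}(P_j-\kappa) \tag{8}$$
gives $H(P)=d-r$. Move mass $r$ from the entries above $\kappa$ to those below, without crossing $\kappa$. This is possible, because for $r>0$ the available room is $r+(k-1)\kappa-d\ge r$. The result $\tilde P$ lies in $Z$. With $R=\max_ju_j-\min_ju_j$, we obtain
$$L_P(f)\ge d+(\tilde P-P)^Tu+[R-1]_+\ge d-rR+[R-1]_+\ge H(P).$$
Taking $P=e_y$ shows that $L\ge0$. Lemma 1 completes the proof. ∎

**Proof of Proposition 1.** For part 1, put $q=\mathbf 1/k+u$, so that $\Delta_L=\|q-P\|^2$. Let $b$ minimize $q^T\Lambda_b$, and let $b'$ be Bayes at $P$. Each loss vector is a constant plus a $0$-$1$ vector, so
$$\Delta(b,P)\le(P-q)^T(\Lambda_b-\Lambda_{b'})\le\sqrt k\,\|P-q\|.$$
Now apply Jensen's inequality.

For parts 2 and 3, let $b$ be Bayes at $P$. Write $P$ as a convex combination of vertices of the polytope of $b$, on which $H$ is linear. This gives $L_P(x)\ge H(P)$ for both losses, with equality at $x=\Lambda_b$. Apply Lemma 1. ∎

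### A.2 Slopes of an Additive Loss

Fix a representation (2) on $\mathbb R^m$, and put $\Phi_t=\sum_y\ell_{t,y}$. The range $I_t$ of the subdifferential $\partial\Phi_t$ is an interval. For $s\in I_t$, choose $x$ and $\lambda\in[0,1]$ with $s=(1-\lambda)\Phi_t'(x-)+\lambda\Phi_t'(x+)$. Define
$$g_{t,y}(s)=(1-\lambda)\ell_{t,y}'(x-)+\lambda\ell_{t,y}'(x+).$$
This does not depend on the choices. Where $\Phi_t$ is differentiable, so is each convex summand, and where $\Phi_t$ is affine, so is each summand.

The functions $g_{t,y}$ are nondecreasing and sum over $y$ to $s$, so they are continuous. They are affine on each interval $\partial\Phi_t(x)$. The function $\sum_yP_yg_{t,y}$ maps this interval onto $\partial(\sum_yP_y\ell_{t,y})(x)$.

For $\sigma\in\prod_tI_t$, define the $k\times m$ matrix $M(\sigma)$ by
$$\{M(\sigma)v\}_y=\sum_tg_{t,y}(\sigma_t)\langle w_t,v\rangle. \tag{9}$$
Put $T(v)=\{t:\langle w_t,v\rangle\ne0\}$. The vector $M(\sigma)v$ depends on $\sigma$ only through its coordinates in $T(v)$.

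Let $P$ be a positive probability vector. We call $\sigma$ a *state at $P$* if $P^TM(\sigma)=0$ and some $f$ satisfies $\sigma_t\in\partial\Phi_t(x_t)$ for all $t$, where $x_t=\langle w_t,f\rangle$. For such an $f$ and all $Q$ and $h$,
$$L_Q(f+h)-L_Q(f)=Q^TM(\sigma)h+\sum_{t,y}Q_yR_{t,y}(\langle w_t,h\rangle), \tag{10}$$
where $R_{t,y}(r)=\ell_{t,y}(x_t+r)-\ell_{t,y}(x_t)-g_{t,y}(\sigma_t)r\ge0$. In particular, $f$ minimizes $L_P$. Conversely, every minimizer gives a state, by the sum rule for subdifferentials.

If $L$ is symmetric, we may average (2) over all label permutations. Permutations then act on the indices $t$, with $w_{\pi t}=O_\pi w_t$ and $\ell_{\pi t,\pi(y)}=\ell_{t,y}$. The representation (3) already has this property. For a set $D$ of labels, *$D$-invariant* means fixed by all permutations of $D$. If $\sigma$ is $D$-invariant, then $\{M(\sigma)O_\pi v\}_{\pi(y)}=\{M(\sigma)v\}_y$ for these permutations. When $|D|=1$, invariance is no restriction and symmetry is not needed.

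**Lemma 2.** *Let $L$ be coercive, and suppose that $L$ is symmetric or $|D|=1$. Let $I$ be a closed segment of positive $D$-invariant probability vectors. Every $P\in I$ has a $D$-invariant state. The set of all $D$-invariant states at points of $I$ is compact and connected.*

**Proof.** By coercivity, minimizers exist and are bounded uniformly over $I$.

Let $\sigma$ be a state at $P$ with associated point $f$, and let $f+h$ be another minimizer. All remainders in (10) vanish when $Q=P$. Hence $\sigma_t\in\partial\Phi_t(\langle w_t,f+h\rangle)$ as well. So one fixed minimizer $f$ serves for all states at $P$. These states are the solutions of $P^TM(\sigma)=0$ in the box $\prod_t\partial\Phi_t(x_t)$, on which $M$ is affine. They form a nonempty compact convex set. This set is preserved by the permutations of $D$, so averaging gives an invariant state.

Consider the pairs $(P,\sigma)$ with $P\in I$ and $\sigma$ an invariant state at $P$. They form a compact set, because subdifferentials are locally bounded and have closed graphs. Its projection onto $I$ is a closed surjection with connected fibers. So the set is connected, and so is its projection on $\sigma$. ∎

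Call $s\in\mathbb R$ *stiff for $t$* if, for every $x$ with $s\in\partial\Phi_t(x)$, there is $c>0$ such that
$$\Phi_t(x+r)-\Phi_t(x)-sr\ge c\min(r^2,|r|)\quad\text{for all }r. \tag{11}$$

**Lemma 3.** *For each $t$, the stiff values are dense in $\mathbb R$.*

**Proof.** Values outside $I_t$ are stiff vacuously. On the interior of $I_t$, choose $X(s)$ with $s\in\partial\Phi_t\{X(s)\}$. This function is nondecreasing, hence differentiable almost everywhere.

Let $s$ be a point of differentiability. Then $x=X(s)$ is the only point with subgradient $s$. Also $|X(s')-x|\le K|s'-s|$ for some $K>0$ and all $s'$ near $s$. For small $r>0$, take $s'=s+r/(2K)$, so that $X(s')\le x+r/2$. The slope of $\Phi_t$ is at least $s$ on $(x,x+r/2)$, and at least $s'$ on $(x+r/2,x+r)$. The left side of (11) is therefore at least $r^2/(4K)$. The same argument applies to small $r<0$, and convexity extends (11) to all $r$. ∎

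### A.3 A Local Condition

From now on we argue by contradiction, under the following hypothesis.

**(H)** *$L$ is not square-root limited. If $L$ is a sum of hinges, we assume only that (6) cannot be satisfied with $C=0$.*

The next lemma combines two earlier ideas. One is the subgradient argument of Ramaswamy and Agarwal (2016). The other, from Frongillo and Waggoner (2021), is to fix a prediction and perturb the distribution.

**Lemma 4.** *Assume (H). Let $\sigma$ be a state at $P$, let $b,b'$ be Bayes actions at $P$, and put $n=\Lambda_b-\Lambda_{b'}$. Then some $v$ satisfies*
$$M(\sigma)v=n,\qquad \langle w_t,v\rangle=0\ \text{ whenever }\sigma_t\text{ is stiff for }t. \tag{12}$$
*If $L$ is symmetric and $\sigma,n$ are $D$-invariant, then $v$ can be chosen $D$-invariant.*

**Proof.** Write $M=M(\sigma)$, and let $f$ be the point associated with $\sigma$. Let $T_0$ be the set of $t$ for which $\sigma_t$ is stiff. Let $V$ be the orthogonal complement of $\{w_t:t\in T_0\}$.

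Suppose that $n\notin MV$. Choose $z\perp MV$ with $z^Tn=2$. Both $MV$ and $n$ are orthogonal to $P$. Subtracting a multiple of $P$, we may therefore assume that $z$ has sum zero. For every action $b''$,
$$\begin{aligned}\sum_\pm\Delta(b'',P\pm\epsilon z)&\ge(P+\epsilon z)^T(\Lambda_{b''}-\Lambda_{b'})+(P-\epsilon z)^T(\Lambda_{b''}-\Lambda_b)\\&=2\Delta(b'',P)+2\epsilon.\end{aligned}$$
This gives the second half of (6).

Since $M^Tz\perp V$, we can write $M^Tz=\sum_{t\in T_0}\beta_tw_t$. For small $\epsilon$, the entries of $Q=P\pm\epsilon z$ are at least $\min_yP_y/2$. Put $r_t=\langle w_t,h\rangle$. By (10) and (11), there is $c'>0$, independent of $h$ and $\epsilon$, with
$$L_Q(f+h)-L_Q(f)\ge\sum_{t\in T_0}\{c'\min(r_t^2,|r_t|)-\epsilon|\beta_t||r_t|\}\ge-\frac{\epsilon^2}{4c'}\sum_{t\in T_0}\beta_t^2.$$
The last step holds once $\epsilon|\beta_t|\le c'$ for all $t\in T_0$. This gives the first half of (6).

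For a sum of hinges, the left side of (11) is piecewise linear and positive for $r\ne0$. It is therefore at least a constant times $|r|$. The lower bound above then becomes $0$ for small $\epsilon$. In both cases (H) is contradicted, so (12) has a solution.

For the last claim, average a solution over the permutations of $D$. ∎

We also note that **under (H), a symmetric loss is coercive**. Otherwise the convex function $\sum_yL(\cdot,y)$ has a nonzero recession direction $h$. Its recession cone contains every $O_\pi h$. These vectors sum to zero, so the cone contains their span. The span contains some $\mathcal Y_i-\mathcal Y_j$, hence all such differences, and so it equals $\mathbb R^{k-1}$.

Thus $\sum_yL(\cdot,y)$ is constant. Each $L(\cdot,y)$ is then affine and nonnegative, hence constant. Such a loss has a representation with $M=0$. This contradicts Lemma 4 at $P=(\theta,d/(k-1),\dots,d/(k-1))^T$, where both $\{1\}$ and ® are Bayes by (1).

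### A.4 Proof of Theorem 3

In case (a), put $A=\emptyset$ and $\tau=\theta$. In case (b), put $A=\{1\}$, $\theta_1=\theta$ and $\tau=\kappa$. Let $B$ be the complement of $A$, and put $\theta_j=\tau$ for $j\in B$. With $\rho=1-\sum_{j\in A}\theta_j$, the assumptions give
$$2\tau<\rho<|B|\tau. \tag{13}$$
In particular, $|B|\ge3$ and $\sum_j\theta_j>1$.

The vectors $n_j=\theta_j\mathbf 1-e_j$, $1\le j\le k$, are linearly independent. Indeed, $\sum_jc_jn_j=0$ forces every $c_j$ to equal $\sum_ic_i\theta_i$. This common value is zero because $\sum_i\theta_i\ne1$.

Let $\mathcal C$ be the convex set of positive probability vectors with $P_j=\theta_j$ on $A$ and $P_j\le\theta_j$ on $B$. Rejection is Bayes throughout $\mathcal C$. This follows from (8), or directly if $\kappa=\infty$. In case (a), $\{j\}$ is also Bayes when $P_j=\theta$. In case (b), $\{1\}$ is always Bayes, and so is $\{1,j\}$ when $P_j=\kappa$. Consequently,
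$$\text{if }P\in\mathcal C\text{ and }P_j=\theta_j,\text{ then Lemma 4 applies at }P\text{ with }n=n_j. \tag{14}$$

The main step is to carry slopes along a decision boundary.

**Lemma 5.** *Assume (H). Partition the labels as $J\cup\{l\}\cup D$ with $D\ne\emptyset$. Let $P,P'\in\mathcal C$ be $D$-invariant, with $P_j=P'_j=\theta_j$ for all $j\in J$ and $P'_l=\theta_l$. Let $\sigma,\sigma'$ be $D$-invariant states at $P,P'$. If $v$ is $D$-invariant and $M(\sigma)v=n_j$ for some $j\in J$, then $\sigma$ and $\sigma'$ agree on $T(v)$.*

**Proof.** Let $\mathcal K$ be the set of $D$-invariant states over the segment $[P,P']$. By Lemma 2, it is compact and connected. Let $U\subset\mathbb R^{k-1}$ and $W\subset\mathbb R^k$ be the spaces of $D$-invariant vectors. Then $\dim W=\dim U+1$, and $M(\omega)U\subset W$ for $\omega\in\mathcal K$.

*Step 1: $M(\omega)$ is injective on $U$ for every $\omega\in\mathcal K$.* Suppose not. The orthogonal complement of $M(\omega)U$ in $W$ then has dimension at least two. It contains a nonzero $z$ of sum zero. Averaging $h$ over the permutations of $D$ does not change $z^TM(\omega)h$. Therefore $z^TM(\omega)=0$.

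By (14), each $n_i$ with $i\in J$ lies in the range of $M(\omega)$. Hence $z_i=-z^Tn_i=0$ on $J$. The vectors in $W$ that have sum zero and vanish on $J$ form a line. Thus $z$ spans this line, and $z_l\neq0$.

If $\omega$ is a state at the point $P''$ of the segment, then $P'-P''$ is a multiple of $z$. So $P'^TM(\omega)=0$, and $\omega$ is also a state at $P'$. By (14), $n_l$ lies in the range of $M(\omega)$. This gives $z_l=0$, a contradiction.

*Step 2: the coordinates in $T(v)$ are constant on $\mathcal K$.* By Lemma 4 and Step 1, the equation $M(\omega)v(\omega)=n_j$ has a unique solution $v(\omega)\in U$. This solution satisfies (12), is continuous in $\omega$, and has $v(\sigma)=v$. Define the relatively open set
$$\mathcal O=\{\omega\in\mathcal K:\langle w_t,v(\omega)\rangle\ne0\text{ for all }t\in T(v)\}.$$
For $\omega\in\mathcal O$ and $t\in T(v)$, the value $\omega_t$ is not stiff.

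If $\omega\in\mathcal K$ agrees with $\sigma$ on $T(v)$, then $M(\omega)v=n_j$ by (9). Hence $v(\omega)=v$ and $\omega\in\mathcal O$. Since $\mathcal K\setminus\mathcal O$ is compact, there is $\eta_0>0$ such that every $\omega\in\mathcal K$ with $\max_{t\in T(v)}|\omega_t-\sigma_t|<\eta_0$ belongs to $\mathcal O$.

Fix $0<\eta<\eta_0$. By Lemma 3, for each $t\in T(v)$ we can choose stiff values with $\sigma_t-\eta<s_t^-<\sigma_t<s_t^+<\sigma_t+\eta$. The set
$$\{\omega\in\mathcal K:s_t^-\le\omega_t\le s_t^+\text{ for all }t\in T(v)\}$$
is closed, contains $\sigma$ and lies in $\mathcal O$. Its defining inequalities are therefore strict at each of its points, so it is also open in $\mathcal K$. By connectedness, it equals $\mathcal K$. Letting $\eta\to0$ proves the lemma. ∎

We now finish the proof. Consider the following probability vectors, each equal to $\theta_j$ on $A$.

- $P^0$ is constant on $B$.
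- For $i\in B$, $P^i$ equals $\tau$ at $i$ and is constant on $B\setminus\{i\}$.
- For distinct $i,l\in B$, $P^{il}=P^{li}$ equals $\tau$ at $i$ and $l$ and is constant on $B\setminus\{i,l\}$.

By (13), they all belong to $\mathcal C$. Choose states $\sigma^0$, $\sigma^i$ and $\sigma^{il}=\sigma^{li}$ at these vectors, invariant for $B$, $B\setminus\{i\}$ and $B\setminus\{i,l\}$ respectively. For $j\in A$, put $\sigma^j=\sigma^0$. For every label $j$, Lemma 4 gives a $(B\setminus\{j\})$-invariant vector $v_j$ with $M(\sigma^j)v_j=n_j$.

For $j\in A$ and $i\in B$, apply Lemma 5 from $P^0$ to $P^i$ with $J=A$. It shows that $\sigma^j$ and $\sigma^i$ agree on $T(v_j)$.

For distinct $i,l\in B$, apply it from $P^i$ to $P^{il}$ with $J=A\cup\{i\}$, and likewise from $P^l$. It shows that $\sigma^{il}$ agrees with $\sigma^i$ on $T(v_i)$, and with $\sigma^l$ on $T(v_l)$. In all cases,
$$\sigma^i_t=\sigma^j_t\quad\text{for }t\in T(v_i)\cap T(v_j). \tag{15}$$

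We can therefore choose one $\sigma^*\in\prod_tI_t$ that agrees with $\sigma^j$ on $T(v_j)$ for every $j$. It need not be a state. By (9),
$$M(\sigma^*)v_j=n_j,\qquad j=1,\dots,k.$$
Thus a matrix with $k-1$ columns has rank $k$. This contradiction refutes (H). ∎

### A.5 Proof of Theorem 4

Assume (H), and use the representation (3), with $w_j=\mathcal Y_j$. We can write $g_{j,y}(s)=\alpha(s)+\beta(s)1\{j=y\}$, where $\alpha$ and $\alpha+\beta$ are nondecreasing. Up to scaling, the only linear relation among the $\mathcal Y_j$ is $\sum_j\mathcal Y_j=0$. So a state $\sigma$ at $Q$ satisfies, for some $\lambda$,
$$\alpha(\sigma_j)+Q_j\beta(\sigma_j)=\lambda\quad\text{for all }j. \tag{16}$$

Let $P=(\theta,d/(k-1),\dots,d/(k-1))^T$ and $P'=P+\eta(e_2-e_3)$, with $\eta>0$ small. By (1), $d/(k-1)<\min(\theta,\kappa)$. Hence $\{1\}$ and ® are Bayes throughout $[P,P']$. Let $\sigma$ be a state at any $Q$ in this segment, and let $v$ satisfy (12) with $n=\theta\mathbf 1-e_1$.

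First, no $\beta(\sigma_j)$ is zero. If one were, then $\alpha(\sigma_j)=(\alpha+\beta)(\sigma_j)=\lambda$. By monotonicity, $\alpha(\sigma_i)$ and $(\alpha+\beta)(\sigma_i)$ would lie on the same side of $\lambda$ for each $i$. By (16), their average with the positive weights $1-Q_i$ and $Q_i$ is $\lambda$. Both would therefore equal $\lambda$. This gives $M(\sigma)=0$, contrary to (12).

Next, by (9) the equation $M(\sigma)v=n$ implies that
$$\beta(\sigma_y)\langle\mathcal Y_y,v\rangle=c-1\{y=1\}$$
for some constant $c$. If $c=0$, the margins of $v$ vanish for $y\ge2$, hence also for $y=1$. This contradicts the equation for $y=1$. So $c\ne0$, and $\langle\mathcal Y_y,v\rangle\ne0$ for $y\ge2$. By (12), neither $\sigma_2$ nor $\sigma_3$ is stiff.

By Lemma 2, the states over $[P,P']$ form a connected set. On this set $\sigma_2$ and $\sigma_3$ avoid a dense set of values, so both are constant. At $P$ there is a state with $\sigma_2=\sigma_3=s$, again by Lemma 2. Then (16) at $P'$ gives $2\eta\beta(s)=0$, a contradiction. ∎

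### A.6 Proof of Theorem 5

Assume (H), and use the notation of Section A.4.

In case (i), we have $1/k<\theta<1/(k-1)$, so condition (a) holds. Let $P^{(l)}$ equal $\theta$ in every coordinate except $l$. Then $P^{(l)}\in\mathcal C$. Choose a state $\sigma^{(l)}$ there. By (14), the range of $M(\sigma^{(l)})$ contains $k-1$ independent vectors, so $m=k-1$.

For each $j$, pick $l\ne j$, put $\sigma^j=\sigma^{(l)}$, and choose $v_j$ with $M(\sigma^j)v_j=n_j$. For a coercive loss and $|D|=1$, the proof of Lemma 5 uses no symmetry. Apply it from $P^{(l)}$ to $P^{(l')}$ with $D=\{l'\}$, for each $l'\notin\{j,l\}$. It shows that $\sigma^j$ agrees on $T(v_j)$ with every $\sigma^{(l')}$, $l'\ne j$. Given $i$ and $j$, choosing $l'\notin\{i,j\}$ yields (15). The rank contradiction follows as before.

In case (ii), let $\sigma$ be a state at $P$. The rows of $M(\sigma)$ are subgradients of the functions $L(\cdot,y)$ at one point, and their $P$-average is zero. By assumption, $M(\sigma)$ is injective on $\mathbb R^m$. Step 2 of Lemma 5 therefore applies with $U=\mathbb R^m$ and with $\mathcal K$ the set of all states over the segment. The rest of Section A.4 goes through with the invariance requirements omitted. It produces a matrix of rank $k$ with $m\le k-1$ columns. ∎
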